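\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{Worst-Case Messages Are No Harder than Typical Ones:\\
Error Exponents and Shattering Thresholds\\ of Symmetric Perceptron Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a lossy compression code built from random perceptrons with a symmetric transfer function compresses \emph{every} message of length $M$ asymptotically as well as a random message of the same type, except with probability $e^{-cM^2}$. No assumption of replica symmetry is made. This gives the covering radius and the exact failure exponent of every such ensemble in terms of its typical distortion. For an arbitrary step transfer function, we locate the distortion at which the failure probability drops from $e^{-O(M)}$ to $e^{-cM^2}$. As applications, we show that suitable single-layer codes attain both error exponents of Shannon's random codes for every discrete memoryless source, and that the typical Vapnik--Chervonenkis dimension of an even Ising perceptron equals its storage capacity at the least favorable label bias. The Ising parity tree with $N$ weights and at least three hidden units shatters $(1-o(1))N$ Gaussian patterns.
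\end{abstract}

\section{Introduction}

Statistical mechanics describes the typical performance of random codes well, but error exponents depend on exponentially rare events. A lossy code can fail because the message has an unusual type (empirical distribution). It can also fail because the code happens to be badly suited to the message. For Shannon's random code ensemble (RCE), the second cause is negligible, since the codewords are independent. It is unclear why this should persist in a code with only polynomially many parameters.

Hosaka and Kabashima \cite{HK} addressed this question by continuing the replica method to negative replica numbers. They predicted that the non-monotonic perceptron codes of ref.~\cite{HKN} attain, in most cases, the optimal exponents known in information theory (IT) \cite{Marton,CK}. Multilayer codes have also been analyzed with replicas \cite{MO}. Rigorous work has since treated sparse regression codes for Gaussian sources \cite{VT}, symmetric perceptrons with fixed labels near the annealed regime \cite{SBP}, and the typical free energy of general perceptrons \cite{FE}. However, a typical value and ordinary concentration bound the probability of an excess distortion $\varepsilon$ only by $e^{-c\varepsilon^2M}$. This neither determines an exponent nor allows a union bound over messages. A similar obstacle was met by Mertens and Engel \cite{ME}, who asked how many random patterns a network with binary weights can label in \emph{all} possible ways.

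We show that the correct bound is $e^{-c(\varepsilon)M^2}$ for every symmetric transfer function, whether or not replica symmetry is broken. For a general transfer function, the same bound holds above the typical distortion of a modified code, in which the mean pattern of each source letter has been subtracted.

The closest earlier results concern spin glasses without an external field, whose superexponential lower tail was predicted by Dotsenko, Franz and M\'ezard and studied rigorously by Talagrand \cite{DFM}. For spherical mixed $p$-spin models, Huang and Sellke \cite{HS} derived a transition to quadratic speed from the existence of exponentially many nearly orthogonal near-ground states. We adopt this strategy. We obtain the states by adapting Chatterjee's proof of disorder chaos \cite{Chatterjee}, which combines an interpolation at weak correlation with log-convexity. In those works the Hamiltonian is linear in the disorder. Here it is neither convex nor continuous, and the spins are discrete. We handle these differences by controlling a second, disorder-dependent overlap and by a rounding argument.

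The next section defines the codes and states the main theorem, which is proved in \S3. Error exponents are derived in \S4, and exact reproduction of all messages is treated in \S5. We close with a summary and the questions that remain open.

\section{Perceptron Codes and Error Exponents}

A message $y\in Y^M$ has independent letters with distribution $P>0$ on an alphabet of size $J$. It is compressed to $s\in\{\pm1\}^N$, where $N/M\to R\in(0,\infty)$. The reproduction alphabet $\tilde Y$ is finite, and the distortion $d:Y\times\tilde Y\to[0,1]$ satisfies $\min_l d(j,l)=0$.

A code is an $M\times N$ matrix $X$ of independent standard Gaussians, whose rows $x^\mu$ are called patterns. We split the $N$ coordinates into a fixed number $K$ of equal blocks and put
\[
\tilde y^\mu(s)=f(u^\mu(s)),\qquad
u^\mu_a(s)=\frac1{\sqrt N}\sum_{i\in\text{block }a}x^\mu_is_i\quad(a=1,\dots,K).
\]
The transfer function $f:\R^K\to\tilde Y$ is a step function: for some finite set of thresholds $T=-T$, it is constant on each component, or \emph{cell}, of $(\R\setminus T)^K$.

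We call $f$ \emph{symmetric} if for each $a$ there is $e\in\{\pm1\}^K$ with $e_a=-1$ and $f(e\circ u)=f(u)$, where $\circ$ is the componentwise product. For $K=1$, the setting of ref.~\cite{HK}, this means that $f$ is even. The parity tree $f(u)=\prod_a\mathrm{sign}(u_a)$ is symmetric for $K\ge2$.

The distortion under optimal compression is
\[
\lambda(y,X)=\min_s\frac1M\sum_\mu d(y^\mu,\tilde y^\mu(s)).
\]
Given $D>0$, let $P_{\rm F}(X)=\Pr_y\{\lambda>D\}$ and $P_{\rm S}=1-P_{\rm F}$. The failure and success exponents are $\alpha_A=\lim-M^{-1}\ln\E P_{\rm F}$ and $\alpha_B=\lim-M^{-1}\ln\E P_{\rm S}$.

The letters of $y$ divide the rows into classes. Let $\Pi_y$ be the orthogonal projection of $\R^M$ that subtracts from each coordinate the mean of its class, and define
\[
D_t(y)=\E\lambda(y,X),\qquad D_\infty(y)=\E\lambda(y,\Pi_yX).
\]
Both quantities depend only on the type of $y$.

\begin{theorem}\label{main}
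For every $\varepsilon>0$ there are $c,C>0$ such that the following hold for all large $M$ and all $y\in Y^M$.

(a) For every step function $f$,
\[
\Pr\{\lambda(y,X)>D_\infty(y)-\varepsilon\}\ge e^{-CM},\qquad
\Pr\{\lambda(y,X)>D_\infty(y)+\varepsilon\}\le e^{-cM^2}.
\]

(b) If $f$ is symmetric, then $\Pr\{\lambda(y,X)>D_t(y)+\varepsilon\}\le e^{-cM^2}$.
\end{theorem}

There are only $J^M$ messages, so the upper bounds on $\lambda$ hold for all of them at once, outside an event of probability $e^{-cM^2/2}$.

Below, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. Constants do not depend on $M$ or $y$. We use without comment that $\|X\|\le C\sqrt N$ with probability $1-o(1)$, and that $\Pr\{|\lambda(y,X)-D_t(y)|>\varepsilon\}\le2e^{-2\varepsilon^2M}$ by McDiarmid's inequality applied to the rows.

\section{Statistical Mechanical Approach to the Failure Probability}

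\subsection{Chaos of the Gibbs measure}

In this subsection and the next, $S$ is any finite subset of $[-1,1]^{N\times K}$ that is closed under changing the sign of a single entry. The fields $u^\mu$ are the rows of $u(X,s)=Xs/\sqrt N$. The codes of \S2 correspond to matrices $s$ whose $a$th column is supported on block $a$.

Let $\ell_\mu:\R^K\to[0,1]$ be smooth losses with uniformly bounded first and second derivatives. We consider two cases.
\begin{itemize}
\item[(S)] $\Pi=I$, and either every $\ell_\mu$ is even, or $S$ is as in \S2 and every $\ell_\mu$ is symmetric.
\item[(C)] $\Pi=\Pi_y$, and $\ell_\mu$ depends on $\mu$ only through $y^\mu$.
\end{itemize}
For fixed $\beta>0$, the Hamiltonian and the Gibbs measure are
\[
H(X,s)=\sum_\mu\ell_\mu(u^\mu(\Pi X,s)),\qquad G_X(s)\propto e^{-\beta H(X,s)}.
\]
Let $X,X'$ be standard Gaussian matrices with entrywise correlation $\rho$. Given these, draw $s\sim G_X$ and $s'\sim G_{X'}$ independently, and let $A=s^\top s'/N$.

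\begin{lemma}\label{chaos}
For every $\rho\in(0,1)$ and $\tau>0$ there is $b>0$ such that $\Pr\{|A|\ge\tau\}\le e^{-bN}$ for large $N$.
\end{lemma}

\begin{proof}
Let $g\in\R^{M\times K}$ be obtained by applying $\Pi$ to the matrix with rows $\nabla\ell_\mu(u^\mu(\Pi X,s))$. Its entries are bounded, and $\nabla_XH=gs^\top/\sqrt N$. Define $g'$ from $(X',s')$ in the same way, and set
\[
B=g^\top g'/N,\qquad\Lambda=|A|^2+|B|^2,\qquad\Phi(\rho,t)=\E e^{tN\Lambda}\quad(0\le t\le1).
\]

\emph{Independent codes.} Let $\rho=0$. Changing the sign of a column of $X$ and of the corresponding row of $s$ preserves their joint law. Hence each $\sqrt NA_{ab}$ is sub-Gaussian with a bounded constant.

The same holds for $\sqrt NB_{ab}$. In case (S), a sign change of the pattern $x^\mu$, or of some of its blocks, leaves $G_X$ unchanged and reverses $g_{\mu a}$. This can be done independently for each $\mu$. In case (C), permuting the rows within classes leaves $G_X$ unchanged and permutes the rows of $g$. Since $g$ sums to zero on each class, $NB_{ab}$ has mean zero under a random such permutation. Exposing the permutation one value at a time gives a martingale with bounded increments, and Azuma's inequality applies.

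H\"older's inequality now gives $\Phi(0,t_0)\le2$ for some $t_0\in(0,1)$.

\emph{Weak correlation.} Write $\Phi=\E\sum_{s,s'}e^\Theta$ with $\Theta=\ln G_X(s)+\ln G_{X'}(s')+tN\Lambda$. Let $\mathcal D=\sum_{\mu,i}\partial^2/\partial X_{\mu i}\partial X'_{\mu i}$. Gaussian integration by parts gives
\begin{equation}\label{price}
\partial_\rho\Phi=\E\sum_{s,s'}e^\Theta\left(\nabla_X\Theta\cdot\nabla_{X'}\Theta+tN\mathcal D\Lambda\right).
\end{equation}
We estimate this using the identity $(ws^\top)\cdot(w's'^\top)=N(w^\top w')\cdot A$.

By the chain rule, $\nabla_XB_{ab}=N^{-3/2}v^{ab}s^\top$, where $v^{ab}$ is $\Pi$ applied to the matrix $(g'_{\mu b}\,\partial_a\partial_c\ell_\mu)_{\mu,c}$. Thus $|v^{ab}|\le C\sqrt N$. Similarly, $\nabla_Xg_{\nu a}=N^{-1/2}ws^\top$ with $|w|\le C$. Therefore
\[
|\nabla_XB_{ab}\cdot\nabla_{X'}B_{ab}|\le C/N,\qquad|\mathcal DB_{ab}|\le C|A|,
\]
and so $N|\mathcal D\Lambda|\le C(1+N\Lambda)$. Moreover,
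\[
\sqrt N\,\nabla_X\Theta=(tv-\beta g)s^\top+\beta\an{gs^\top}_X,\qquad
v=2\sum_{a,b}B_{ab}v^{ab},
\]
where $\an{\cdot}_X$ is the Gibbs average and $|v|\le C\sqrt N|B|$.

Represent the Gibbs averages by a second replica in each system, and let the subscript $jk$ refer to replica $j$ of $X$ and replica $k$ of $X'$. Each term of $\nabla_X\Theta\cdot\nabla_{X'}\Theta$ is then bounded by $CN|B_{jk}||A_{jk}|$, $CN|B_{11}||A_{jk}|$ or $CN|B_{11}|^2$. Equation~(\ref{price}) yields
\[
\partial_\rho\Phi\le C\,\E\Big(1+N\sum_{j,k=1}^2\Lambda_{jk}\Big)e^{tN\Lambda_{11}}
\le C_1(\Phi+\partial_t\Phi)
\]
with $C_1\ge1$. The last step uses $xe^{tz}\le xe^{tx}+ze^{tz}$ for $x,z\ge0$, and the fact that all $\Lambda_{jk}$ have the same law. Integrating along the line $t=t_0-C_1\rho$ gives $\Phi(\rho_0,t_0/2)\le4$ at $\rho_0=t_0/(2C_1)$.

\emph{Strong correlation.} For an integer $m\ge1$, put $\psi(\rho)=\E|A|^{2m}$. The last bound implies $\psi(\rho_0)\le(Cm/N)^m$, while $\psi(1)\le K^{2m}$. We have $\psi(\rho)=\E\,\Psi(X)\cdot\Psi(X')$ for $\Psi(X)=\an{(ss^\top/N)^{\otimes m}}_X$. The Hermite expansion of $\Psi$ shows that $\psi$ is a power series with nonnegative coefficients. Choose $\theta\in(0,1]$ with $\rho\le\rho_0^\theta$. By the Markov and H\"older inequalities,
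\[
\Pr\{|A|\ge\tau\}\le\tau^{-2m}\psi(\rho_0)^\theta\psi(1)^{1-\theta}
\le\left[C\tau^{-2}(m/N)^\theta\right]^m.
\]
This is at most $e^{-m}$ when $m/N$ is a sufficiently small constant.
\end{proof}

\subsection{From chaos to a quadratic exponent}

The next result says that almost every code can approximately produce any configuration of fields that is typical for the Gibbs measure.

\begin{proposition}\label{transfer}
For every $\varepsilon,p>0$ there is $c>0$ with the following property for large $N$. Let $\mathcal T\subset\R^{M\times K}$ be a Borel set such that $\Pr\{u(\Pi X,s)\in\mathcal T\}\ge p$ when $s\sim G_X$. Then, with probability at least $1-e^{-cN^2}$, some $s\in S$ satisfies $\mathrm{dist}(u(X,s),\mathcal T)\le\varepsilon\sqrt N$.
\end{proposition}

\begin{proof}
\emph{A well-spread measure.} Call $s$ \emph{good} for $X$ if $\mathrm{dist}(u(\Pi X,s),\mathcal T)\le\varepsilon\sqrt N/2$. Let $\hat X=\sqrt\rho X+\sqrt{1-\rho}\,W$, with $W$ an independent copy of $X$, and put $\nu_X=\E_WG_{\hat X}$. With high probability $\|\hat X-X\|\le C\sqrt{(1-\rho)N}$. Hence we can fix $\rho<1$ such that $\E\nu_X(\text{good})\ge p-o(1)$.

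Let $\tau>0$ be small in terms of $\varepsilon$. Two independent samples from $\nu_X$ are distributed as in Lemma~\ref{chaos}. By that lemma and Markov's inequality, there are $b>0$ and a set $\Omega$ of matrices, with $\Pr(\Omega)\ge p/4$, on which
\[
\nu_X(\text{good})\ge p/4,\qquad\nu_X^{\otimes2}\{|A|\ge\tau^2/2\}\le e^{-5bN},
\]
and also $\|X\|\le C\sqrt N$ and $|X-\Pi X|\le N^{3/4}$.

Fix $X\in\Omega$, and let $s_a$ denote column $a$ of $s$. We claim that
\begin{equation}\label{cap}
\nu_X\{s:s_a\cdot w\ge\tau N\}\le e^{-2bN}\qquad\text{for all }w\in[-1,1]^N.
\end{equation}
Conditionally on this set, the mean of $s_a$ has norm at least $\tau\sqrt N$. Two conditioned samples therefore have $\E A_{aa}\ge\tau^2$, so that $A_{aa}\ge\tau^2/2$ with probability at least $\tau^2/2$. The square of the left side of eq.~(\ref{cap}) is thus at most $2\tau^{-2}e^{-5bN}$, which proves the claim.

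\emph{Perturbation of the code.} Let $X'=\Pi X+\Delta$ be any matrix with $|\Delta|\le\delta N$. Let $V$ be spanned by the right singular vectors of $\Delta$ with singular values above $\tau\sqrt N$. Then $\dim V\le\delta^2N/\tau^2$.

For $w\in V$, let $\bar w$ be its coordinatewise truncation to $[-1,1]$. Round $\bar w$ toward zero to multiples of $\tau$. The result is determined by the signs of at most $3N/\tau$ affine functions on $V$. A family of $n$ affine functions in dimension at most $k\le n$ has at most $(2en/k)^k$ sign patterns. Hence there are at most $e^{bN}$ rounded vectors if $\delta\le\tau$ is small enough. By eq.~(\ref{cap}) and a union bound, some good $s$ satisfies
\[
s_a\cdot\bar w\le2\tau N\qquad\text{for all $w\in V$ and all $a$}.
\]

Consider one column $\sigma=s_a$. Since $|\sigma_i|\le1$, we have $|\sigma_i^2-\sigma_iw_i|\ge\sigma_i^2-\sigma_i\bar w_i$. The minimax theorem gives
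\[
\max_{t\in[-1,1]^N}\inf_{w\in V}\sum_it_i(\sigma_i^2-\sigma_iw_i)
=\inf_{w\in V}\sum_i|\sigma_i^2-\sigma_iw_i|\ge|\sigma|^2-2\tau N.
\]
So there is $t\in[-1,1]^N$ with $t\circ\sigma\perp V$ and $\sum_i\sigma_i^2(1-t_i)\le2\tau N$. Multiply the entries $\sigma_i$ by independent random signs with means $t_i$, and call the result $\sigma^*$. Then
\[
\E|\sigma^*-\sigma|^2\le4\tau N,\qquad
\E|\Delta\sigma^*|^2\le|\Delta(t\circ\sigma)|^2+|\Delta|^2\le2\tau^2N^2.
\]
Treating every column in this way, we find $s^*\in S$ with
\[
|u(X',s^*)-u(\Pi X,s)|^2=N^{-1}|\Delta s^*+\Pi X(s^*-s)|^2\le C\tau N.
\]
Here $C$ depends only on $K$ and the bound on $M/N$. For small $\tau$, it follows that $\mathrm{dist}(u(X',s^*),\mathcal T)\le\varepsilon\sqrt N$.

\emph{Concentration.} The conclusion therefore holds for every matrix within Frobenius distance $\delta N/2$ of $\Omega$. By Gaussian concentration, the remaining matrices have probability at most $e^{-\delta^2N^2/16}/\Pr(\Omega)$.
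\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $\Pi=\Pi_y$ for (a) and $\Pi=I$ for (b), and put $\bar D=\E\lambda(y,\Pi X)$. It suffices to prove the bounds with a fixed multiple of $\varepsilon<1$ in place of $\varepsilon$.

Call a row \emph{marginal} for $s$ if some coordinate of $u^\mu(\Pi X,s)$ is within $\kappa$ of $T$. For small $\kappa$, with probability $1-o(1)$ no $s$ has more than $\varepsilon M$ marginal rows. Otherwise, for some $s$ and $a$, at least $k=\varepsilon M/(KJ|T|)$ of the independent variables $u_a^\mu(X,s)$ would lie in a common interval of length $2\kappa$. This has probability at most $K2^{N+M}(C\kappa)^{k-1}$.

Choose a smooth even function $\chi:\R\to[0,1]$ that vanishes within $\kappa/2$ of $T$ and equals $1$ at distance at least $\kappa$ from $T$. Set
\begin{equation}\label{loss}
\ell_\mu(u)=1-\{1-d(y^\mu,f(u))\}\prod_a\chi(u_a).
\end{equation}
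This loss is smooth and inherits the symmetry of $f$. It dominates the distortion and agrees with it on rows that are not marginal. For large $\beta$,
\[
\E\an{H}_X\le\E\min_sH+\beta^{-1}N\ln2\le M(\bar D+3\varepsilon).
\]
By Markov's inequality, $\mathcal T=\{u:\sum_\mu\ell_\mu(u^\mu)\le M(\bar D+4\varepsilon)\}$ satisfies the hypothesis of Proposition~\ref{transfer} with $p=\varepsilon/5$. The function $\sum_\mu\ell_\mu$ is $C\sqrt M$-Lipschitz. Applying the proposition with a small enough tolerance gives $\lambda(y,X)\le\bar D+5\varepsilon$, except with probability $e^{-cM^2}$. This proves both upper bounds.

For the lower bound, note that $0\le\lambda\le1$. So with probability at least $\varepsilon/2$, we have $\lambda(y,\Pi_yX)\ge\bar D-\varepsilon$ and no $s$ has more than $\varepsilon M$ marginal rows. The mean patterns of the classes are independent of $\Pi_yX$. With probability at least $e^{-CM}$, every class of size at least $\varepsilon M/J$ has a mean pattern of norm below $\kappa$. Restoring the means then changes letters only in marginal rows and small classes. Hence $\lambda(y,X)\ge\bar D-3\varepsilon$. \qed

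\section{Application to Symmetric Ensembles}

\subsection{Assessment of the failure exponent}

Changing one letter of $y$ changes $D_t(y)$ by at most $1/M$. Every sequence of sizes therefore has a subsequence along which $D_t$ converges uniformly to a continuous function $D_t(U)$ of the type. The following theorem holds along any sequence with this property. We write $KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{exponent}
Let $f$ be symmetric. The covering radius $\max_y\lambda(y,X)$ converges in probability to $\max_UD_t(U)$. Furthermore,
\begin{equation}\label{alphaA}
\alpha_A=\inf\{KL(U\|P):D_t(U)>D\}
\end{equation}
whenever the right side is unchanged on replacing $>$ by $\ge$. This excludes at most countably many $D$. For the same $D$, the exponent $-M^{-1}\ln P_{\rm F}(X)$ of an individual code converges to $\alpha_A$ in probability.
\end{theorem}

\begin{proof}
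The first claim follows from Theorem~\ref{main}(b) and concentration. The function $a(D)=\min\{KL(U\|P):D_t(U)\ge D\}$ is nondecreasing and left-continuous, and the right side of eq.~(\ref{alphaA}) is $a(D+)$.

Types with $D_t(U)\ge D-\varepsilon$ contribute at most $(M+1)^Je^{-Ma(D-\varepsilon)}$ to $\E P_{\rm F}$. By Theorem~\ref{main}(b), the others contribute at most $e^{-cM^2}$. Markov's inequality transfers this exponential rate to individual codes. Conversely, let $D_t(U)>D$, and choose types converging to $U$. With probability tending to one, the code fails on at least half of the type class. Then $P_{\rm F}\ge e^{-MKL(U\|P)-o(M)}$.
\end{proof}

\subsection{Codes that imitate the random code ensemble}

The RCE draws all letters of all codewords independently from a distribution $Q>0$ on $\tilde Y$, where $|\tilde Y|\ge2$. Put $\eta=\min_lQ(l)$ and
\[
R_Q(U,D)=\min_{V:\,\sum U(j)V(l|j)d(j,l)\le D}\ \sum_{j,l}U(j)V(l|j)\log_2\frac{V(l|j)}{Q(l)}.
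\]
We consider three families of transfer functions with output distribution $Q$. Here $z_0$ denotes a standard Gaussian variable.
\begin{enumerate}
\item[(i)] The window $f(u)=1\{|u|<k\}$ of ref.~\cite{HK}, with $\eta=\Pr\{|z_0|<k\}\le1/4$.
\item[(ii)] For any $Q$, the $m$-fold window $f(u)=F(m\Pr\{|z_0|<|u|\}\bmod1)$, with $m\ge m_0(Q)$ fixed. The function $F$ takes the successive letters $l$ on successive intervals of $[0,1)$ of lengths $Q(l)$.
\item[(iii)] The parity tree with $K\ge3$, for which $Q=(1/2,1/2)$.
\end{enumerate}

\begin{theorem}\label{rce}
For these codes, and for every source, distortion and rate, $D_t(U)=\min\{D\ge0:R_Q(U,D)\le R\}$. The exponents are those of the RCE:
\[
\alpha_A=\inf_{R_Q(U,D)>R}KL(U\|P),\quad
\alpha_B=\min_U\{KL(U\|P)+(R_Q(U,D)-R)^+\ln2\},
\]
where the first formula is subject to the proviso in Theorem~\ref{exponent}.
\end{theorem}

\begin{proof}
For two configurations $s,s'$, let $q_a\in[-1,1]$ be their normalized overlap in block $a$. Put $h_a=H_2((1+q_a)/2)$, where $H_2$ is the binary entropy, and $h=K^{-1}\sum_ah_a$. Let $\xi$ be the maximal correlation of the exchangeable pair $\tilde y^\mu(s),\tilde y^\mu(s')$. With $v=\eta(1-\eta)$, we verify below that
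\begin{equation}\label{criterion}
\frac{\xi}{1-\xi}\le2v\Big(\frac1h-1\Big)\qquad(h>0).
\end{equation}

We use the sharp hypercontractive inequality for finite product spaces (ref.~\cite{OD}, Theorem 10.18 and its tensorization). Let $T_\xi$ keep each letter with probability $\xi$ and otherwise resample it from $Q$. The inequality states that $\E[\phi\,T_\xi\phi]\le\|\phi\|_{2/(1+h)}^2$ under $Q^M$ whenever
\[
\xi\le\xi_*=\frac{\sinh(w(1-h)/2)}{\sinh(w(1+h)/2)},\qquad w=\ln\frac{1-\eta}\eta,
\]
with the limiting value at $w=0$. Concavity of $\tanh$ gives
\[
\frac1{\xi_*}-1\le(1+\cosh w)\frac h{1-h}=\frac h{2v(1-h)},
\]
so eq.~(\ref{criterion}) implies $\xi\le\xi_*$. Expanding in the eigenfunctions of the one-letter kernel, we conclude that for every $\mathcal B\subset\tilde Y^M$,
\[
\Pr\{\tilde y(s),\tilde y(s')\in\mathcal B\}\le\E[1_{\mathcal B}T_\xi1_{\mathcal B}]\le Q^M(\mathcal B)^{1+h}.
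\]

Let $Z$ count the $s$ with $\tilde y(s)\in\mathcal B$. Given $s$, at most $2^{Nh}$ configurations $s'$ have prescribed overlaps. Hence $\E Z^2\le(N+1)^K\E Z\max(1,\E Z)$, and
\[
(N+1)^{-K}\min\{1,2^NQ^M(\mathcal B)\}\le\Pr\{Z>0\}\le\min\{1,2^NQ^M(\mathcal B)\}.
\]
The distortion ball around a message of type $U$ has $Q^M(\mathcal B)=2^{-MR_Q(U,D)+o(M)}$ \cite{CK}. Summing over types gives $\alpha_B$. Concentration gives $D_t(U)$, and Theorem~\ref{exponent} then gives $\alpha_A$.

It remains to verify eq.~(\ref{criterion}). We use Tops{\o}e's bound \cite{Topsoe}
\[
H_2((1+q)/2)\le z^{-\gamma},\qquad z=(1-q^2)^{-1/2},\quad\gamma=1/\ln2,
\]
and write $|q|=\cos\theta$, so that $\theta\ge1/z$.

(i) Let $u,u'$ be the two fields, and put $\Gamma=\Pr\{|u|<k\le|u'|\}=v(1-\xi)$. We need $1/\Gamma-1/v\le2(z^\gamma-1)$. Given $u$, the event $|u'|<k$ has probability at most $\Pr\{|z_0|<kz\}\le\eta z$. Thus $\Gamma\ge\eta(1-\eta z)$. For $z\le1/(2\eta)$, this yields
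\[
\frac1\Gamma-\frac1v\le\frac{z-1}{(1-\eta)(1-\eta z)}\le\frac83(z-1)\le2(z^\gamma-1).
\]
For larger $z$, note that $\Gamma$ vanishes at $\theta=0$ and is concave in $\theta$, because
\[
\frac{d\Gamma}{d\theta}=\frac1\pi\left(e^{-k^2/(1+\cos\theta)}-e^{-k^2/(1-\cos\theta)}\right).
\]
At $\theta=\arcsin2\eta\le2\pi\eta/3$ we have $\Gamma\ge\eta/2$. For smaller $\theta$, therefore, $\Gamma\ge3\theta/(4\pi)$ and $1/\Gamma-1/v\le4.2z-16/3$. This suffices, since $\min_z(2z^\gamma-4.2z)=-3.00\ldots>-10/3$.

(ii) Let $m\ge2$ and $\theta\le1/2$. Any two successive letters are taken by $F(mx\bmod1)$ on sets of measure at least $\eta\theta/2$ that lie in one subinterval of $[0,1/2]$ of length at most $\theta$. Indeed, we can use $[0,\theta]$ if $\theta\ge1/m$, and the two sides of their first common boundary otherwise. On the corresponding sets of positive fields, the joint Gaussian density is at least $c/\theta$. So this pair of letters occurs with probability at least $c\theta$.

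Every function $\phi$ on $\tilde Y$ of unit variance thus satisfies $\E[\phi(f(u))-\phi(f(u'))]^2\ge c\theta$. The kernel has nonnegative eigenvalues because $f$ is even. Hence $1-\xi\ge c/z$, with $c$ independent of $m$. Since $\gamma>1$, eq.~(\ref{criterion}) holds for $|q|\ge q_1$, where $q_1<1$ does not depend on $m$.

For $|q|\le q_1$, the even Hermite expansion gives $\xi(q)\le\xi(q_1)q^2/q_1^2$. As $m\to\infty$, the function $\phi\circ f$ converges weakly to its mean, and so $\xi(q_1)\to0$. The right side of eq.~(\ref{criterion}) is at least $vq^2$, which settles this range for large $m$.

(iii) Here $\xi=\prod_at_a$ with $t_a=(2/\pi)\arcsin|q_a|$, and eq.~(\ref{criterion}) reads $\xi\le(1-h)/(1+h)$. We have
\[
-\ln(1-t^2)\ge\sum_{j\text{ odd}}\Big(\frac{t^{2j}}j+\frac{t^{4j}}{2j}\Big)
\ge\sqrt2\sum_{j\text{ odd}}\frac{t^{3j}}j=\frac1{\sqrt2}\ln\frac{1+t^3}{1-t^3}.
\]
Since $\gamma>\sqrt2$,
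\[
h_a\le\cos^\gamma(\pi t_a/2)\le(1-t_a^2)^\gamma\le\frac{1-t_a^3}{1+t_a^3}.
\]
Thus $t_a^K\le t_a^3\le(1-h_a)/(1+h_a)$. The right side is log-concave in $h_a$, and Jensen's inequality completes the proof.
\end{proof}

\subsection{Consistency with the IT literature}

Let $R(U,D)=\inf_QR_Q(U,D)$ be the rate-distortion function. At continuity points, the optimal failure exponent is $\min_{R(U,D)\ge R}KL(U\|P)$ \cite{Marton}. The optimal success exponent is the infimum of $\alpha_B$ over $Q$ \cite{CK}, which the codes (ii) approach. They also approach the optimal failure exponent if the compressor spends $O(1)$ bits on choosing $Q$ from a finite list. To see this, let $E$ be smaller than that exponent. The open sets $\{U:R_Q(U,D)<R\}$ cover the compact set $\{U:KL(U\|P)\le E\}$, and we take a finite subcover.

One transfer function suffices for the binary source $P=(1-p,p)$, $p<1/2$, with Hamming distortion $D<1/2$. Let $p^*\in(D,1/2)$ solve $H_2(p^*)=R+H_2(D)$, and choose $Q(1)=\eta=(p^*-D)/(1-2D)$. For $U=(1-t,t)$,
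\[
R_Q(U,D)\ln2=\max_{\beta\ge0}\{-\beta D-(1-t)\ln(1-\eta+\eta e^{-\beta})-t\ln(\eta+(1-\eta)e^{-\beta})\}.
\]
Thus $R_Q$ equals $R$ at $t=p^*$ and is strictly increasing in $t$ where it is positive. The relevant exponent, $\alpha_A$ for $p^*>p$ and $\alpha_B$ for $p^*<p$, is therefore $KL(p^*\|p)$, which is optimal.

This proves the prediction of ref.~\cite{HK} for the original window whenever $p^*\le1/4+D/2$. The $m$-fold window attains these exponents for all $p^*\in(D,1/2)$, including the region in which the original window has a de Almeida--Thouless instability.

\subsection{Discussion}

Symmetry cannot be dropped from Theorem~\ref{main}(b). For $f=\mathrm{sign}$ with Hamming distortion, $D_t\to0$ at large $R$ \cite{KR}. However, the centered fields sum to zero in each class, have squared norm $O(M)$, and are mostly not marginal. A positive fraction of them must have the wrong sign, so $D_\infty$ stays positive at every rate.

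The tree architecture is less essential. For smooth losses, Proposition~\ref{transfer} gives the quadratic upper bounds for fully connected networks with $K$ first-layer units and any finite symmetric weight alphabet, provided that the losses are even or the reference code is centered.

\section{Application to the Lossless Limit}

\subsection{The typical Vapnik--Chervonenkis dimension}

Let $Y=\tilde Y$ with $J\ge2$, let $d$ be the Hamming distortion, and assume that $f$ takes every letter on some cell. We use the load $\alpha=\lim M/N$. The storage capacity $\alpha_c(U)$ is the supremum of the loads at which $D_t(y)\to0$ for types converging to $U$. It concerns one message and tolerates $o(M)$ errors.

The patterns are \emph{shattered} if every $y\in Y^M$ is exactly a codeword. Let $\alpha_{\rm VC}$ be the supremum of the loads at which this has probability tending to one. This is the typical Vapnik--Chervonenkis dimension per weight considered in ref.~\cite{ME}.

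\begin{theorem}\label{vc}
For $K=1$ and every even $f$, we have $\alpha_{\rm VC}=\inf_U\alpha_c(U)$. For the codes (i)--(iii), $\alpha_{\rm VC}=1/\log_2(1/\eta)$. In particular, $\alpha_{\rm VC}=1$ for the parity tree with $K\ge3$.
\end{theorem}

No class of binary classifiers with $N$ binary parameters can exceed the value $1$. For comparison, enumeration of small systems with $\pm1$ patterns suggested about $0.88$ for the parity tree with $K=3$ \cite{ME}.

The inequality $\alpha_{\rm VC}\le\inf_U\alpha_c(U)$ is immediate. For the codes (i)--(iii), Theorem~\ref{rce} gives $1/\alpha_c(U)=-\sum_lU(l)\log_2Q(l)$. It remains to prove shattering below $\inf_U\alpha_c(U)$, which requires removing the last $o(M)$ errors for all messages simultaneously.

\subsection{Creating a margin}

Let $I_l^\kappa$ be the set of $u$ with $f(u)=l$ whose coordinates are all farther than $\kappa$ from $T$. The following cavity argument is in the spirit of the sharp threshold proofs of ref.~\cite{Sharp}.

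\begin{lemma}\label{margin}
Let $f$ be as in Theorem~\ref{vc}, and let $\alpha_1<\inf_U\alpha_c(U)$. There is $\kappa>0$ such that, at all loads up to $\alpha_1$ and uniformly in $y$,
\[
\E\min_s\#\{\mu:u^\mu(s)\notin I^\kappa_{y^\mu}\}=o(N).
\]
\end{lemma}

\begin{proof}
We may assume that the load is $\alpha_1$. First let $K=1$, and fix $\alpha_0$ strictly between $\alpha_1$ and $\inf_U\alpha_c(U)$. By compactness of the set of types, $D_t(y)\to0$ uniformly in $y$ at load $\alpha_0$.

Fix $\beta\ge1$. Let $w_\mu^\kappa$ equal $1$ on $I^\kappa_{y^\mu}$ and $e^{-\beta}$ elsewhere, and put $Z^\kappa=\sum_s\prod_\mu w_\mu^\kappa(u^\mu(s))$. At load $\alpha_0$ we have $\E\ln Z^0\ge-o(N)$. By Jensen's inequality, each row lowers $\E\ln Z^0$ by at least a positive constant independent of $\beta$. Hence, at load $\alpha_1$, we have $\E\ln Z^0\ge3\zeta N$ for large $N$, with $\zeta>0$ independent of $\beta$.

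We replace the factors $w_\mu^0$ by $w_\mu^\kappa$ one at a time. Let $Z_-$ and $\an{\cdot}$ be the partition function and Gibbs average without the current pattern $x$. We claim that if $\ln Z_-\ge\zeta N$, then
\begin{equation}\label{cavity}
\E_x\ln\frac{\an{w_\mu^0}}{\an{w_\mu^\kappa}}\le\omega(\kappa)+o(1),
\end{equation}
where $\omega$ is independent of $\beta$ and $\omega(\kappa)\to0$ as $\kappa\to0$.

Let $\Xi$ project onto the eigenvectors of $\an{ss^\top}/N$ with eigenvalues above $1/\ln N$. Its rank is at most $\ln N$. Put $\sigma(s)=|s-\Xi s|/\sqrt N$. The configurations with $\sigma(s)<\sigma_0$ lie in at most $(3/\sigma_0)^{\ln N}$ balls of radius $2\sigma_0\sqrt N$. For small $\sigma_0=\sigma_0(\zeta)$, each ball contains at most $e^{\zeta N/2}$ configurations. Every configuration has Gibbs mass at most $e^{-\zeta N}$. Since the weights lie in $[e^{-\beta},1]$, we may condition on $\sigma(s)\ge\sigma_0$ at a cost $o(1)$.

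Write the field as $a(s)+b(s)$, where $a(s)=x\cdot\Xi s/\sqrt N$. The processes $a$ and $b$ are independent. The squared correlation of $b(s)$ and $b(s')$ has Gibbs average $O(1/\ln N)$. Functions of two jointly Gaussian variables are no more correlated in absolute value than the variables themselves. So the variance of $\an{w_\mu^\kappa}$ given $a$ is $o(1)$, and in eq.~(\ref{cavity}) we may replace this average by its conditional mean
\[
m^\kappa=\an{\E_{z_0}w_\mu^\kappa(a(s)+\sigma(s)z_0)}.
\]
The same applies to $\an{w_\mu^0}$. For small $\kappa$, we have $m^0-m^\kappa\le C\kappa$ and, by Jensen's inequality, $m^\kappa\ge ce^{-C\an{a^2}}$. These constants depend only on $f$ and $\sigma_0$. Since $\E\an{a^2}^2\le3$, for every $r\ge1$,
\[
\E\ln(m^0/m^\kappa)\le\E\ln(1+C\kappa e^{C\an{a^2}})\le C\kappa e^{Cr}+C/r.
\]
This proves eq.~(\ref{cavity}).

Choose $\kappa$ with $\alpha_1\omega(\kappa)<\zeta/2$. As long as the current expected logarithm of the partition function is at least $2\zeta N$, McDiarmid's inequality gives $\ln Z_-\ge\zeta N$ with probability $1-o(1)$. On the complementary event, a replacement costs at most $\beta$. By induction, $\E\ln Z^\kappa\ge2\zeta N$ after all replacements. The expectation in the lemma is therefore at most $\beta^{-1}N\ln2$ for large $N$. Since $\kappa$ does not depend on $\beta$, this proves the case $K=1$.

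For the parity tree, put $r_\kappa=\Pr\{u(s),u(s')\in I_l^\kappa\}/\Pr\{u(s)\in I_l^\kappa\}^2$. Its Hermite expansion in the $q_a$ has constant term $1$ and, by symmetry, no linear terms. The coefficients converge in $\ell^1$ as $\kappa\to0$. Moreover, $r_0\le1+\xi\le2/(1+h)\le2^{1-h}$ and $1-h\ge c\max_aq_a^2$. Hence $r_\kappa\le2^{(1+\omega(\kappa))(1-h)}$ with $\omega(\kappa)\to0$.

Choose $\kappa$ with $\alpha_1(1+\omega(\kappa))<1$. The number $Z$ of configurations satisfying every margin constraint then obeys $\E Z^2\le(N+1)^K(\E Z)^2$. Thus $Z>0$ with probability at least $(N+1)^{-K}$, and McDiarmid's inequality finishes the proof.
\end{proof}

\subsection{Removing the last errors}

We correct the remaining errors with a few reserved weights. Partial coloring has been used for a similar final step with a fixed labeling \cite{LSZ}.

\begin{lemma}\label{finish}
Fix the load and $\kappa>0$. For all small $\delta>0$ there is $\varepsilon>0$ such that an $M\times n$ standard Gaussian matrix $W$, with $n=\lfloor\delta N\rfloor$, has the following property with probability $1-o(1)$. For every $v\in\R^M$ with $|v|\le\varepsilon\sqrt N$, some $\sigma\in\{\pm1\}^n$ satisfies $|W\sigma/\sqrt N-v|_\infty\le\kappa$.
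\end{lemma}

\begin{proof}
We first find $t\in[-1,1]^n$ with $|Wt/\sqrt N-v|_\infty\le\kappa/2$. By convex separation, it suffices that every unit vector $\phi$ satisfy
\begin{equation}\label{support}
|W^\top\phi|_1/\sqrt N+\kappa|\phi|_1/2\ge\varepsilon\sqrt N.
\end{equation}
For fixed $\phi$, we have $|W^\top\phi|_1\ge0.7n$ except with probability $e^{-cn}$. With high probability, this norm is a $CN$-Lipschitz function of $\phi$. A union bound over a net therefore gives $\varepsilon_1>0$ such that $|W^\top\phi|_1\ge n/2$ for all unit $\phi$ within $\varepsilon_1$ of a vector with at most $\lceil\varepsilon_1M\rceil$ nonzero entries. Deleting all but the $k$ largest entries changes $\phi$ by at most $|\phi|_1/\sqrt k$. So every other unit vector has $|\phi|_1\ge\varepsilon_1^{3/2}\sqrt M$. In both cases eq.~(\ref{support}) holds for small $\varepsilon$.

To round $t$, we use the partial coloring theorem of Lovett and Meka \cite{LM} in the following form. Given $M$ vectors $w^\mu\in\R^j$, with $j\le M$, and $t\in[-1,1]^j$, there is $t'\in[-1,1]^j$ with at least half of its coordinates equal to $\pm1$ and
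\[
|w^\mu\cdot(t'-t)|\le4\sqrt{\ln(16M/j)}\,|w^\mu|\qquad\text{for all }\mu.
\]
By a union bound, with high probability every restriction of a row of $W$ to $j$ coordinates has squared norm at most $Cj\ln(16M/j)$, for all $j\le n$. Apply the theorem repeatedly to the fractional coordinates. A round with $j$ such coordinates costs at most $C\sqrt j\ln(16M/j)$, and $j$ at least halves. The total cost is at most $C\sqrt n\ln(16M/n)$, which is below $\kappa\sqrt N/2$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{vc}]
Let $\alpha<\alpha_1<\inf_U\alpha_c(U)$. Take $\kappa$ from Lemma~\ref{margin}, and take $\delta,\varepsilon$ from Lemma~\ref{finish} with $\kappa/5$ in place of $\kappa$. Reserve $n$ coordinates in each block, leaving $N_1=N-Kn$. We take $\delta$ small enough that $M/N_1<\alpha_1$ and $\sqrt{N_1/N}\,I_l^{\kappa/2}\subset I_l^{\kappa/4}$ for all $l$.

Fix $y$, and consider the system of $N_1$ weights with the loss (\ref{loss}). This loss vanishes on $I_{y^\mu}^\kappa$ and equals $1$ outside $I_{y^\mu}^{\kappa/2}$. By Lemma~\ref{margin}, the expected fraction $\pi$ of rows with $\ell_\mu=1$ under the Gibbs measure is at most $C/\beta+o(1)$.

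On $\{\ell_\mu=1\}$, the Boltzmann factor of row $\mu$ takes its smallest value. Comparison with the Gibbs measure without this row shows that the averaged law of $u^\mu$ on this set is dominated by the Gaussian law. The Cauchy--Schwarz inequality then gives
\[
\E\Big\langle\sum_\mu\mathrm{dist}(u^\mu,I_{y^\mu}^{\kappa/2})^2\Big\rangle\le CM\sqrt\pi.
\]
For large $\beta$, the fields of a Gibbs sample are thus within $\varepsilon\sqrt{N_1}/2$ of $\prod_\mu I_{y^\mu}^{\kappa/2}$ with probability at least $1/2$. By Proposition~\ref{transfer}, some configuration has fields within $\varepsilon\sqrt{N_1}$ of this set, except with probability $e^{-cN^2}$. By a union bound, this holds for all $y$ at once.

In the normalization of the full system, these fields are within $\varepsilon\sqrt N$ of a point of $\prod_\mu I_{y^\mu}^{\kappa/4}$. Apply Lemma~\ref{finish} in each block to the difference. The reserved weights bring every field within $\kappa/5$ of that point, and so $\tilde y(s)=y$.
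\end{proof}

\section{Summary}

We have shown that, for symmetric perceptron codes, compression failure on the exponential scale is caused only by the type of the message. This reduces the failure exponent and the covering radius to typical quantities, without a replica ansatz. For even single-layer networks, it does the same for the shattering threshold. For multiple windows and parity trees, all of these quantities coincide with those of Shannon's random codes.

Several questions remain. For the original single window with $\eta>1/4$, we obtain eq.~(\ref{alphaA}) but have not evaluated $D_t$. For nonsymmetric $f$, we have not determined the exponent at distortions between $D_t$ and $D_\infty$, nor the shattering threshold. Finally, our results assume optimal compression and do not provide an efficient compressor.

\end{document}
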